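# Correcting Noisy Segmentation Labels: Optimal Validation Size and Multi-Step Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotators often draw object boundaries with a systematic bias, which a segmentation network then inherits. Yao et al. (2023) model this bias by a $T$-step Markov process and remove it with clean validation images. Their guarantee concerns $T=1$, stays above twice the network's mean error $\varepsilon_0$, and needs a validation size that grows with the image size and the worst-case error. We remove both dependencies and reach error $\kappa\varepsilon_0$ for every $\kappa>1$. At confidence $1-\alpha$ this takes $2\log(2/\alpha)/\log\frac{\kappa^2}{2\kappa-1}$ images, and the leading constant is optimal. We then treat every $T$. The bias now depends on the orientation of the boundary, and every constant shift can leave an error of order $T$. For boundaries that are smooth at a scale $R\gg T$, a directional correction reduces this error to $O(1+T^2/R)$ with a validation size independent of $T$. No method can avoid the term $T^2/R$.

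## 1 Introduction

Careful segmentation masks are expensive, so training sets often contain many rough annotations and only a few reliable ones. If the rough masks are consistently too large or too small, more of them will not help. The question is how many reliable masks are needed to undo the bias.

Yao et al. (2023) study this question through signed distance functions. Let $\phi$, $\tilde\phi$ and $\hat\phi$ be those of the true mask, the noisy Bayes mask and the network's prediction, on a pixel set $I$. Suppose $\max_s|\hat\phi_s-\tilde\phi_s|$ has mean at most $\varepsilon_0$ and never exceeds $\varepsilon_1$. Their main theorem states that, for $\varepsilon>\varepsilon_0$,

$$V\ \ge\ \frac{\varepsilon_1^2}{2(\varepsilon-\varepsilon_0)^2}\log\frac{2|I|}{\alpha} \tag{1}$$

clean images give a corrected function with mean sup-norm error at most $\varepsilon+\varepsilon_0$, with probability $1-\alpha$. The proof uses the identity

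$$\tilde\phi=\phi+\Delta\quad\text{for one constant }\Delta\text{ and all images}, \tag{S}$$

which they argue for in the case $T=1$.

Two issues remain. First, (1) can ask for thousands of images, and it gives nothing at error $2\varepsilon_0$ or below. Second, (S) is really an additional hypothesis. Even one shrinkage step can delete an isolated pixel and change the distance function by a large amount. For large $T$, we show that (S) fails even for smooth objects. Our contributions address both issues.

- **The optimal validation size.** Under (S), a trimmed mean of midranges reaches every error above $\varepsilon_0$, with a validation size free of $|I|$ and $\varepsilon_1$ (Theorem 1). For instance, $7\log(2/\alpha)$ images give error $2\varepsilon_0$. A lower bound matches the leading constant (Theorem 2).
- **A guarantee for every $T$.** Without (S), we recover smooth masks in any dimension with error $\varepsilon+\varepsilon_0$ plus geometric terms. The validation size is free of $|I|$, $\varepsilon_1$ and $T$ (Theorem 3).
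- **Matching obstructions.** A constant shift cannot give this guarantee, and its curvature term is necessary for every method (Theorem 4).

## 2 Related Work

Vorontsov and Kadoury (2021) found experimentally that biased annotation errors are especially harmful in segmentation. Nordström et al. (2023) analyze the marginals of masks under Gaussian deformations. Recent remedies use spatially correlated Bayesian models (Tadokoro et al., 2026) or a pretrained segmenter (Shimaya and Saiko, 2026). We know of no improvement on (1), and no recovery guarantee for the Markov model with $T>1$.

**Estimating a Location from Few Samples.** Choosing a constant shift reduces to a 1-median problem on the line. It is well known that small samples give approximate 1-medians; see Indyk (1999), Thorup (2005) and Brustle et al. (2025). Beyond the reduction, our contribution here is the exact confidence exponent, which the sample median does not attain. Trimmed means are standard in mean estimation (Lugosi and Mendelson, 2021; Oliveira et al., 2025), and van Parys and Zwart (2026) obtain optimal exponents for that problem over known moment classes. Our concentration step uses a martingale and a concavity observation of Reeve (2024).

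**Monotone Operators on Masks.** The representation of monotone operators by dilations is due to Matheron (1975). Describing them by their half-space velocities is classical for cellular automata and threshold dynamics (Willson, 1978; Ishii et al., 1999; Gravner and Griffeath, 2006). We use these tools to estimate an unknown operator and to invert it approximately. The anisotropy in Theorem 4(a) is the flat-edge phenomenon of Durrett and Liggett (1981).

## 3 Method

Section 3.1 shows that Markov noise moves a smooth boundary by an amount that depends, up to a small error, only on its normal. We call this function of the normal the *profile*.

Section 3.2 treats constant shifts. Each validation image then matters only through one number, the midrange of $\hat\phi-\phi$, and we find the best way to combine these numbers.

Section 3.3 treats general profiles. A closed boundary has normals in all directions, so one clean image measures the whole profile. Profiles add under composition, so we can cancel the noise with an operator of opposite profile. All proofs are in the Appendix.

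**Notations.** The pixel set $I$ is a box in $\mathbb Z^d$, $d\ge2$, and masks are sets of pixels. An image $X$ has true mask $F$, noisy Bayes mask $\tilde F=\{s:P(\tilde Y_s=1\mid X)\ge\frac12\}$ and predicted mask $\hat F$. With dist the $\ell_1$ distance, put

$$\phi_G(s)=\begin{cases}\operatorname{dist}(s,G)-\frac12,& s\notin G,\\ \frac12-\operatorname{dist}(s,G^c),& s\in G.\end{cases}$$

Write $\phi,\tilde\phi,\hat\phi$ for the functions of $F,\tilde F,\hat F$. Yao et al. omit the terms $\frac12$. We include them because otherwise the jump of size 2 at the boundary makes (S) impossible for $\Delta\neq0$. Theorem 1 holds under either convention, and Theorems 3 and 4 change only in additive constants.

Let $\|\cdot\|$ be the maximum norm on $I$, and set

$$\eta(X)=\|\hat\phi-\tilde\phi\|,\qquad \operatorname{Err}(\phi')=\mathbb E_X\|\phi'-\phi\|.$$

The network is fixed, and the validation images $X_1,\dots,X_V$ are independent copies of $X$. A *procedure* is any possibly randomized method that uses the network and the clean validation set to produce a map $X\mapsto\phi'$. Constants $C,C_0,C_1$ depend only on $d$, and $C$ may change from line to line.

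### 3.1 The Bias of a Multi-Step Markov Process

**Definition 1 (Markov noise; Yao et al., 2023).** Start from $F^{(0)}=F$. Step $t=1,\dots,T$ is an expansion with probability $\theta_1$ and a shrinkage otherwise. Each pixel receives an independent coin $Z^{(t)}_s\sim\text{Bernoulli}(\theta_2)$. An expansion adds the background pixels that have coin 1 and a foreground neighbor. A shrinkage removes the foreground pixels that have coin 1 and a background neighbor. Finally, each pixel labeled correctly by $F^{(T)}$ is flipped with probability $\theta_3<\frac12$, giving $\tilde Y$.

We use the notation

$$D_k=\{a\in\mathbb Z^d:\|a\|_1\le k\},\qquad \mathbb S=\{n\in\mathbb R^d:\|n\|_\infty=1\},$$

$$\sigma_A(n)=\max_{a\in A}a\cdot n,\qquad H(n,t)=\{s\in\mathbb Z^d:s\cdot n\le t\}.$$

**Definition 2 (Rule).** A *rule of range $L$* is a map $\Phi$ on subsets of $\mathbb Z^d$ that preserves inclusion, commutes with lattice translations and fixes $\emptyset$ and $\mathbb Z^d$. In addition, whether $s\in\Phi G$ must depend only on $G\cap(s+D_L)$.

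**Lemma 1.**

(a) *Every rule of range $L$ has the form $\Phi G=\bigcap_{A\in\mathcal A}(G+A)$, for a nonempty family $\mathcal A$ of nonempty subsets of $D_L$. Its profile $h=\min_{A\in\mathcal A}\sigma_A$ satisfies $\Phi H(n,t)=H(n,t+h(n))$ for all $n\in\mathbb S$ and $t\in\mathbb R$.*

(b) *On $\mathbb S$ we have $|h|\le L$ and $|h(n)-h(m)|\le L\|n-m\|_\infty$. Under composition, ranges add and profiles add.*

(c) *For $0<q\le1$, the map $\Theta_qG=\{s:P(s\in G^{(T)})\ge q\}$ is a rule of range $T$. If $F+D_{T+1}\subseteq I$ and $q=1/(2-2\theta_3)$, then*

$$\tilde F=(F\cap\Theta_qF)\cup(\Theta_{1-q}F\setminus F).$$

For example, the dilation $\mathsf D_kG=G+D_k$ has profile $k$. The erosion $\mathsf E_kG=\{s:s+D_k\subseteq G\}$ has profile $-k$.

**Definition 3 (Local noise).** Let $\omega\ge0$. Noise is *$(T,\omega)$-local* if there are rules $\Psi_-,\Psi_+$ of range $T$ such that $\Psi_-F\subseteq\tilde F\subseteq\Psi_+F$ for all images, and their profiles satisfy $h_+-h_-\le\omega$.

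By Lemma 1(c), Markov noise is always local, with $\Psi_-=\Theta_q$ and $\Psi_+=\Theta_{1-q}$. We can take **$\omega=0$ whenever the final flips do not alter the Bayes mask**. This is the role of the assumption $\theta_3\ll0.5$ in Yao et al., and it holds for all $T,\theta_1,\theta_2$ when $\theta_3=0$.

For any $\theta_3<\frac12$, we can also take $\omega=0$ if all masks satisfy $F\subseteq\Theta_qF$, or if all satisfy $\Theta_{1-q}F\subseteq F$. In these cases $\tilde F$ equals $\Theta_{1-q}F$ or $\Theta_qF$, respectively.

**Definition 4 (Regular mask).** A mask is *$R$-regular* if it equals $K\cap\mathbb Z^d$ for a nonempty compact $K\subset\mathbb R^d$ with the following property. Each $y\in\partial K$ has a Euclidean unit vector $\nu$ such that $K$ contains the closed ball of radius $R$ about $y-R\nu$ and misses the open ball of radius $R$ about $y+R\nu$. The *normal* at $y$ is $n=\nu/\|\nu\|_\infty$.

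Regular masks may be nonconvex, be disconnected or have holes. The next lemma replaces (S).

**Lemma 2.** *Let $\Phi$ be a rule of range $L\ge1$ with profile $h$. Let $F$ be $R$-regular with $R\ge C_0L$, and put $\xi_L=1+L^2/R$.*

(a) *If $y\in\partial K$ has normal $n$ and the pixel $x$ satisfies $\|x-y\|_1\le dL$, then $|\phi_{\Phi F}(x)-\phi_F(x)+h(n)|\le C\xi_L$.*

(b) *The mask $\Phi F$ is nonempty, and $h-C\xi_L\le\sigma_{\Phi F}-\sigma_F\le h$ on $\mathbb S$.*

(c) *Let $a\ge0$. If $h\ge-a$, then $\phi_{\Phi F}\le\phi_F+a+C\xi_L$ everywhere. If $h\le a$, then $\phi_{\Phi F}\ge\phi_F-a-C\xi_L$ everywhere.*

### 3.2 Removing a Constant Bias with the Fewest Images

For $0<\beta\le1$, let $W_\beta(u)$ be $\frac12+(u-\frac12)/\beta$ clipped to $[0,1]$. The mean of the central $\beta$-fraction of a sample $x_{(1)}\le\dots\le x_{(V)}$ is

$$\operatorname{TM}_\beta(x_1,\dots,x_V)=\sum_{i=1}^V\Big[W_\beta\big(\tfrac iV\big)-W_\beta\big(\tfrac{i-1}V\big)\Big]x_{(i)}.$$

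This statistic is odd, is nondecreasing in each argument and commutes with adding constants. For $\kappa>1$ define

$$J(\kappa)=\frac12\log\frac{\kappa^2}{2\kappa-1},\qquad \gamma_\kappa=\frac{2(\kappa-1)}{(2\kappa-1)\log(2\kappa-1)},\qquad \beta_\kappa=\Big(1-\frac1\kappa\Big)\gamma_\kappa .$$

The inequality $\log y\ge1-1/y$ gives $\gamma_\kappa\le1$ and $J(\kappa)\ge(\kappa-1)^2/(2\kappa^2)$.

**Lemma 3.** *Let $Q,Q_1,\dots,Q_V$ be i.i.d. integrable real variables.*

(a) *If $Q\ge0$, then $\operatorname{TM}_{\gamma_\kappa}(Q_1,\dots,Q_V)\le\kappa\,\mathbb EQ$ with probability at least $1-e^{-VJ(\kappa)}$.*

(b) *With probability at least $1-2e^{-VJ(\kappa)}$,*

$$\mathbb E_Q\big|Q-\operatorname{TM}_{\beta_\kappa}(Q_1,\dots,Q_V)\big|\le\kappa\min_\delta\mathbb E|Q-\delta|.$$

The correction has two steps.

1. *Bias estimation.* Let $Q_v$ be the average of the largest and smallest values of $\hat\phi-\phi$ on image $X_v$. Set $\hat\Delta=\operatorname{TM}_{\beta_\kappa}(Q_1,\dots,Q_V)$.
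2. *Label correction.* Output $\phi'=\hat\phi-\hat\Delta$.

**Theorem 1.** *Let $\kappa>1$, $0<\alpha<1$ and*

$$V\ \ge\ \frac{\log(2/\alpha)}{J(\kappa)}.$$

*For any network and any distribution of images, with probability at least $1-\alpha$,*

$$\operatorname{Err}(\hat\phi-\hat\Delta)\le\kappa\min_{\delta\in\mathbb R}\operatorname{Err}(\hat\phi-\delta).$$

*In particular, if (S) holds and $\mathbb E\eta\le\varepsilon_0$, the error is at most $\kappa\varepsilon_0$.*

Taking $\kappa=1+\varepsilon/\varepsilon_0$ gives the conclusion of Yao et al. for every $\varepsilon>0$, with no assumption on $\varepsilon_1$.

**Theorem 2.** *Let $\kappa>1$, let $L=2\kappa\varepsilon_0$ be a positive integer, and let $\varepsilon_1\ge L$. Suppose a side of $I$ has at least $2L+2$ pixels. For every $V\ge1$, every $\tau<\kappa\varepsilon_0$ and every procedure, there is an instance of Markov noise satisfying (S), $\mathbb E\eta\le\varepsilon_0$ and $\eta\le\varepsilon_1$ on which*

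$$P\big(\operatorname{Err}(\phi')>\tau\big)\ \ge\ \frac{e^{-VJ(\kappa)}}{6\sqrt{\kappa V}}.$$

Apply Theorem 2 with ratios decreasing to $\kappa$ and combine it with Theorem 1. The smallest validation size that guarantees error $\kappa\varepsilon_0$ for all $\varepsilon_0,\varepsilon_1$ and $I$ is then

$$(1+o(1))\,\frac{\log(1/\alpha)}{J(\kappa)}\qquad(\alpha\to0).$$

This holds even among procedures that do not output a shift.

When $\varepsilon_1$ is known to be comparable to $\varepsilon$, the plain average of Yao et al. can need fewer images than Theorem 1. The image size is unnecessary there too. Under (S), that average differs from $\Delta$ by at most $V^{-1}\sum_v\eta(X_v)$, so one application of Hoeffding's inequality gives (1) with $\log(1/\alpha)$ in place of $\log(2|I|/\alpha)$.

### 3.3 Directional Label Correction

We now drop (S). Lemma 2(b) lets us measure the profile by comparing support functions, so no normals have to be estimated. Let $\mathbb S_T=\mathbb S\cap T^{-1}\mathbb Z^d$. Masks are padded with background outside $I$, and we set $\sigma_\emptyset=-\infty$ and $\phi_\emptyset=+\infty$.

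> **Algorithm 1: Directional Correction**
>
> **Input:** the network, the clean validation set, the range $T$ and a ratio $\kappa>1$.
>
> 1. For each $v$ and $m\in\mathbb S_T$, let $g_v(m)$ be $\sigma_{\hat F_v}(m)-\sigma_{F_v}(m)$ clipped to $[-T,T]$.
> 2. Set $\hat h(m)=\operatorname{TM}_{\gamma_\kappa}(g_1(m),\dots,g_V(m))$ and $A_m=\{a\in D_{3T}:a\cdot m\le\hat h(m)\}$.
> 3. Define $\Gamma G=\{s: s+A_m\subseteq G\text{ for some }m\in\mathbb S_T\}$.
> 4. For an image $X$, output $\phi'$, the function $\phi_{\Gamma\hat F}$ clipped pixelwise to $[\hat\phi-T,\hat\phi+T]$.

For fixed $d$ the algorithm runs in polynomial time. It does not use $\theta_1,\theta_2,\theta_3$ or $R$, and $T$ may be any upper bound on the number of steps.

**Theorem 3.** *Let $T\ge1$ and let the noise be $(T,\omega)$-local. Suppose every true mask is $R$-regular with $R\ge C_1T$ and satisfies $F+D_{T+1}\subseteq I$. Let $\mathbb E\eta\le\varepsilon_0$ with $0<\varepsilon_0<\varepsilon$, and run Algorithm 1 with $\kappa=\varepsilon/\varepsilon_0$. If $0<\alpha<1$ and*

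$$V\ \ge\ \frac{\log(1/\alpha)}{J(\varepsilon/\varepsilon_0)},$$

*then with probability at least $1-\alpha$,*

$$\operatorname{Err}(\phi')\ \le\ \varepsilon+\Big(1+C\sqrt{T/R}\Big)\varepsilon_0+\omega+C\Big(1+\frac{T^2}{R}\Big).$$

For $\omega=0$, it follows that $7\log(1/\alpha)$ images give error $O(\varepsilon_0+1+T^2/R)$. The next theorem shows that this order is optimal up to an additive constant, and that constant shifts cannot reach it.

**Theorem 4.** *Let $d=2$, $\theta_3=0$ and $R\ge C_1T$.*

(a) *There are absolute constants $\theta_2\in(0,1)$ and $c>0$ such that, under Markov noise with $\theta_1=1$ and this $\theta_2$, every $R$-regular mask with $F+D_{T+1}\subseteq I$ satisfies*

$$\min_{\delta\in\mathbb R}\|\tilde\phi-\delta-\phi\|\ \ge\ cT-C(1+T^2/R).$$

(b) *Given $\varepsilon_0>0$, let $I$ be large enough. For every $V$ and every procedure, there is an instance of Markov noise satisfying the noise, mask and network assumptions of Theorem 3 with $\omega=0$ on which, with probability at least $0.99$,*

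$$\operatorname{Err}(\phi')\ \ge\ \max\Big\{\varepsilon_0,\frac{T^2}{32R}\Big\}-1.$$

## 4 Comparison of the Bounds

The table evaluates the sufficient validation sizes under (S), for $256\times256$ images with $\varepsilon_0=2$, $\varepsilon_1=20$ and $\alpha=0.05$. The entries come from the formulas; we report no experiments.

| Target error (pixels) | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|
| Bound (1) | no guarantee | no guarantee | 2956 | 739 | 83 |
| Theorem 1 | 63 | 26 | 17 | 13 | 8 |

For multi-step noise, take the setting of Theorem 4(a) with a perfect network, large $T$ and $R\ge T^2$. Every constant shift has error $\Omega(T)$, however many clean images are available. Algorithm 1 has error $O(1)$.

## Conclusion

We determined how many clean images are needed to remove a constant boundary bias, including the leading constant. We also extended provable label correction to any number of Markov steps, with error of optimal order when $\omega=0$. The extension requires boundaries that are smooth at a scale larger than $T$. We have not optimized its constants or determined whether the term $\omega$ can always be removed for Markov noise.

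## References

- J. Brustle, S. Fioravanti, T. Ponitka and J. Vollen. The panel complexity of sortition: Is 12 angry men enough? arXiv:2504.20508, 2025.
- R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* 12, 1984.
- R. Durrett and T. Liggett. The shape of the limit set in Richardson's growth model. *Ann. Probab.* 9, 1981.
- J. Gravner and D. Griffeath. Random growth models with polygonal shapes. *Ann. Probab.* 34, 2006.
- P. Indyk. Sublinear time algorithms for metric space problems. *STOC*, 1999.
- H. Ishii, G. Pires and P. Souganidis. Threshold dynamics type approximation schemes for propagating fronts. *J. Math. Soc. Japan* 51, 1999.
- G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49, 2021.
- G. Matheron. *Random Sets and Integral Geometry*. Wiley, 1975.
- M. Nordström et al. Marginal thresholding in noisy image segmentation. arXiv:2304.04116, 2023.
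- R. Oliveira, P. Orenstein and Z. Rico. Finite-sample properties of the trimmed mean. arXiv:2501.03694, 2025.
- H. Reeve. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651, 2024.
- T. Shimaya and M. Saiko. SAM-Correction: Fully adaptive label noise reduction for medical image segmentation. arXiv:2610.32377, 2026.
- R. Tadokoro, T. Takagi and S. Maeda. A Bayesian approach to segmentation with noisy labels via spatially correlated distributions. *TMLR*, 2026.
- M. Thorup. Quick k-median, k-center, and facility location for sparse graphs. *SIAM J. Comput.* 34, 2005.
- B. van Parys and B. Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
- E. Vorontsov and S. Kadoury. Label noise in segmentation networks: mitigation must deal with bias. arXiv:2107.02189, 2021.
- S. Willson. On convergence of configurations. *Discrete Math.* 23, 1978.
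- J. Yao, Y. Zhang, S. Zheng, M. Goswami, P. Prasanna and C. Chen. Learning to segment from noisy annotations: A spatial correction approach. *ICLR*, 2023. arXiv:2308.02498.

## A Appendix

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** (a) Let $\mathcal A=\{A\subseteq D_L:0\notin\Phi(\mathbb Z^d\setminus(-A))\}$. This family contains $D_L$ and does not contain $\emptyset$. By locality and monotonicity, $0\notin\Phi G$ exactly when $G\cap(-A)=\emptyset$ for some $A\in\mathcal A$. The latter condition says that $0\notin G+A$. Translation invariance gives the representation. The half-space formula follows from $H(n,t)+A=H(n,t+\sigma_A(n))$.

(b) Both bounds hold for each $\sigma_A$, hence for their minimum. The half-space formula, taken over all real $t$, determines $h$. Applying it twice shows that profiles add. Ranges add because $D_L+D_{L'}=D_{L+L'}$.

(c) With the coins fixed, each step preserves inclusion, fixes $\emptyset$ and $\mathbb Z^d$, and reads only neighboring pixels. The law of the coins is translation invariant. Hence $\Theta_q$ is a rule of range $T$.

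The margin condition makes the processes on $I$ and on $\mathbb Z^d$ agree. Put $p_s=P(s\in F^{(T)})$. Then $P(\tilde Y_s=1)$ equals $(1-\theta_3)p_s$ for $s\in F$ and $\theta_3+(1-\theta_3)p_s$ otherwise. These are at least $\frac12$ exactly when $p_s\ge q$ and $p_s\ge1-q$, respectively. ∎

**Proof of Lemma 2.** (a) For $n\in\mathbb S$, a lattice step changes $x\cdot n$ by at most 1, with equality along some axis. Therefore

$$\phi_{H(n,t)}(x)=\lceil x\cdot n-t\rceil-\tfrac12. \tag{A.1}$$

Put $r=(d+3)L$, $\rho=(2d+4)L$ and $\zeta=\sqrt d\,\rho^2/(2R)$. Choose $C_0$ so that $\zeta\le L$.

Suppose $\|z-y\|_1\le\rho$. Expanding $\|z-y\pm R\nu\|_2^2$ shows that $z$ lies in the inner ball if $(z-y)\cdot\nu\le-\rho^2/(2R)$, and in the open outer ball if $(z-y)\cdot\nu>\rho^2/(2R)$. Since $\|\nu\|_\infty\ge d^{-1/2}$, within this window we have

$$H(n,y\cdot n-\zeta)\subseteq F\subseteq H(n,y\cdot n+\zeta).$$

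The window contains $x+D_{r+L}$. Put $t_\pm=y\cdot n+h(n)\pm\zeta$. Locality, monotonicity and Lemma 1 give

$$H(n,t_-)\subseteq\Phi F\subseteq H(n,t_+)\qquad\text{within }x+D_r. \tag{A.2}$$

For any mask $G$, the value $\phi_G(x)$ clipped to $[-r,r]$ is a nonincreasing function of $G\cap(x+D_r)$. By (A.1), $|\phi_{H(n,t_\pm)}(x)|\le(d+2)L+\frac12<r$. Thus $\phi_{\Phi F}(x)$ lies between these two half-space values, and

$$\big|\phi_{\Phi F}(x)-(x-y)\cdot n+h(n)\big|\le\zeta+\tfrac12 .$$

The same estimate holds for the identity rule, whose profile is 0. Subtracting proves (a).

(b) Since $F\subseteq H(n,\sigma_F(n))$, Lemma 1 gives the upper bound.

For the lower bound, let $y$ maximize $y\cdot n$ on $K$. It also maximizes this function on its inner ball, so its normal is $n$. Take a pixel $x$ with $\|x-y\|_1\le d$. Moving at most $d+2L+1\le r$ steps along an axis with $|n_i|=1$, we reach a pixel $x'$ with $t_--1<x'\cdot n\le t_-$. By (A.2), $x'\in\Phi F$. Hence $\sigma_{\Phi F}(n)\ge\sigma_F(n)+h(n)-\zeta-1$.

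(c) We first show that any nonempty finite masks $G,G'$ satisfy

$$\phi_{G'}-\phi_G\le M:=\max\Big\{0,\ \max_{x\in G\setminus G'}(\phi_{G'}-\phi_G)(x)\Big\}\quad\text{everywhere}. \tag{A.3}$$

On $G\setminus G'$ the difference equals $\operatorname{dist}(x,G')+\operatorname{dist}(x,G^c)-1$, which is at least each of the two distances. So $\operatorname{dist}(x,G')\le M$ for all $x\in G$, and $\operatorname{dist}(x,G^c)\le M$ for all $x\notin G'$. Three cases remain.

- If $s\notin G\cup G'$, the triangle inequality through a nearest point of $G$ gives $\operatorname{dist}(s,G')\le\operatorname{dist}(s,G)+M$.
- If $s\in G\cap G'$, a nearest point of $G'^c$ gives $\operatorname{dist}(s,G^c)\le\operatorname{dist}(s,G'^c)+M$.
- If $s\in G'\setminus G$, the difference is negative.

This proves (A.3).

Now let $x$ lie in exactly one of $F$ and $\Phi F$. By locality, $x+D_L$ meets both $F$ and $F^c$, so some $y\in\partial K$ has $\|x-y\|_1\le L$. Part (a) therefore applies at $x$. Using (A.3) for the pairs $(F,\Phi F)$ and $(\Phi F,F)$ gives the two claims. ∎

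### A.2 Proofs for Section 3.2

**Proof of Lemma 3.** Put $p=1/(2\kappa)$, $\lambda=1-2p$ and $\ell=\log\frac{1-p}p$. Then $e^{-2J(\kappa)}=4p(1-p)$ and $\beta_\kappa=\lambda\gamma_\kappa$.

*A uniform bound.* Let $N(u)$ count how many of $V$ independent uniform variables on $[0,1]$ are at most $u$. Following Reeve (2024), consider $M(u)=(1+\lambda/u)^{N(u)}$.

For $u'<u$, given the counts on $[u,1]$, the variable $N(u')$ is binomial with parameters $N(u)$ and $u'/u$. Hence $M$ is a martingale as $u$ decreases, starting from $M(1)=(2-2p)^V$. Doob's inequality on finite grids and right-continuity give

$$P\Big(\sup_{0<u\le1}M(u)>e^{V\ell/2}\Big)\le(2-2p)^Ve^{-V\ell/2}=e^{-VJ(\kappa)}.$$

Outside this event, for all $u\in(0,1]$,

$$\frac{N(u)}V\le f(u):=\frac{\ell}{2\log(1+\lambda/u)}=\frac{\ell}{2\lambda}\int_0^1u^{1-z}(u+\lambda)^z\,dz .$$

The integrand is a weighted geometric mean of affine functions of $u$, so $f$ is concave. Also $f(p)=\frac12$ and $f'(p)=\lambda/(2\ell p(1-p))=\kappa\gamma_\kappa$. Bounding $f$ by its tangent at $p$ gives $N(u)/V\le\frac12+\gamma_\kappa(\kappa u-\frac12)$. This also holds at $u=0$, since $\gamma_\kappa\le1$.

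Let $S(t)=P(Q>t)$, and let $\hat S$ be its empirical version. By the quantile transform, with probability at least $1-e^{-VJ(\kappa)}$,

$$\hat S(t)\le\tfrac12+\gamma_\kappa\big(\kappa S(t)-\tfrac12\big)\quad\text{for all }t. \tag{A.4}$$

The same statement holds for $1-\hat S$ and $1-S$.

Since $W_\beta(1-u)=1-W_\beta(u)$, the statistic $\operatorname{TM}_\beta$ is the mean of the distribution with survival function $W_\beta(\hat S(t))$.

(a) On the event (A.4), $W_{\gamma_\kappa}(\hat S(t))\le\kappa S(t)$. Integrate over $t\ge0$.

(b) Assume both versions of (A.4), and put $w(t)=W_{\beta_\kappa}(\hat S(t))$. Given the sample, let $Q'$ have survival function $w$ and be independent of $Q$. By Jensen's inequality,

$$\mathbb E_Q|Q-\operatorname{TM}_{\beta_\kappa}|\le\mathbb E|Q-Q'|=\int\big[S(1-w)+(1-S)w\big]\,dt .$$

Consider a $t$ with $S\le\frac12$, and set $x=2\kappa S-1$. Then $1-2S=\lambda-(1-\lambda)x$. If $w>0$, (A.4) gives $w\le(\lambda+x)/(2\lambda)$, so

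$$(1-2S)w\le\frac{\lambda^2(1+x)-(1-\lambda)x^2}{2\lambda}\le\frac{\lambda(1+x)}2=(\kappa-1)S .$$

The resulting inequality also holds when $w=0$. So the integrand, which equals $S+(1-2S)w$, is at most $\kappa S$.

When $S\ge\frac12$, the same argument with $1-S$ and $1-w$ bounds the integrand by $\kappa(1-S)$. Finally, for every $\delta$,

$$\int\min\{S,1-S\}\,dt\le\int_{-\infty}^\delta(1-S)\,dt+\int_\delta^\infty S\,dt=\mathbb E|Q-\delta|. \qquad ∎$$

**Proof of Theorem 1.** Let $Q(X)$ be the midpoint and $r(X)$ the half-length of the interval $[\min_s(\hat\phi_s-\phi_s),\max_s(\hat\phi_s-\phi_s)]$. Then $\|\hat\phi-\delta-\phi\|=r+|Q-\delta|$ for every $\delta$. By Lemma 3(b), with probability at least $1-\alpha$,

$$\operatorname{Err}(\hat\phi-\hat\Delta)\le\mathbb Er+\kappa\min_\delta\mathbb E|Q-\delta|\le\kappa\min_\delta\operatorname{Err}(\hat\phi-\delta).$$

Under (S), $\operatorname{Err}(\hat\phi-\Delta)=\mathbb E\eta\le\varepsilon_0$. ∎

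**A construction for lower bounds.** Fix masks $G_0,G_1$ with $\Lambda=\|\phi_{G_0}-\phi_{G_1}\|>0$. Let $X$ be uniform on $N$ distinct images, on all of which the network predicts the same mask. Give each image an independent bit $b(X)\sim\text{Bernoulli}(\pi)$ and the true mask $G_{b(X)}$. Each realization of the bits is one instance.

For the output of a procedure, put $a(X)=\min\{1,\|\phi'-\phi_{G_0}\|/\Lambda\}$ and $\bar a=\mathbb E_Xa(X)$. The triangle inequality gives $\|\phi'-\phi\|\ge\Lambda|a(X)-b(X)|$.

Condition on the validation set and the procedure's randomness. Then $a$ is fixed, and all but at most $V$ bits are still independent $\text{Bernoulli}(\pi)$ variables. By Chebyshev's inequality, as $N\to\infty$,

$$\operatorname{Err}(\phi')\ge\Lambda\big[\pi+(1-2\pi)\bar a\big]-o_P(1), \tag{A.5}$$

where $o_P(1)$ tends to zero in probability, uniformly over procedures.

**Proof of Theorem 2.** Number the pixels along the given side by $s_1=1,2,\dots$, and let $B_j=\{s\in I:s_1\le j\}$. For $1\le j\le2L+1$, its signed distance function in $I$ is $s_1-j-\frac12$.

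Use the construction with $G_0=B_{L+1}$ and $G_1=B_{2L+1}$, so that $\Lambda=L$. The network always predicts $G_0$. Fix $p<1/(2\kappa)$, set $\theta_3=0$, and consider two hypotheses.

- $\mathcal H_0$: $\pi=p$ and $\theta_2=0$. Then (S) holds with $\Delta=0$, and $\eta=Lb(X)$.
- $\mathcal H_1$: $\pi=1-p$ and $(T,\theta_1,\theta_2)=(L,0,1)$. The noise sends $B_j$ to $B_{j-L}$, so (S) holds with $\Delta=L$, and $\eta=L(1-b(X))$.

In both cases $\eta\le\varepsilon_1$. Since $pL<\varepsilon_0$, we also have $\mathbb E_X\eta\le\varepsilon_0$ with probability $1-o(1)$ over the bits.

Consider the test that selects $\mathcal H_1$ when $\bar a\ge\frac12$. Whenever it errs, (A.5) gives $\operatorname{Err}(\phi')\ge L/2-o_P(1)$, and $L/2=\kappa\varepsilon_0>\tau$.

With probability $1-o(1)$ the validation images are distinct. The only information about the hypothesis is then $V$ independent bits, of mean $p$ or $1-p$. The two error probabilities of any test sum to at least the overlap $\sum\min\{P_0,P_1\}$ of the two laws. Counting only strings with $\lfloor V/2\rfloor$ ones, this overlap is at least

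$$\binom V{\lfloor V/2\rfloor}p^{\lceil V/2\rceil}(1-p)^{\lfloor V/2\rfloor}\ \ge\ \frac{\sqrt p}{2\sqrt V}\big(4p(1-p)\big)^{V/2}.$$

Here we used $\binom V{\lfloor V/2\rfloor}\ge2^V/(2\sqrt V)$.

Under one hypothesis the test errs with at least half this probability, up to $o(1)$. As $p\uparrow1/(2\kappa)$, half the right side tends to $e^{-VJ(\kappa)}/\sqrt{32\kappa V}$. Since $\sqrt{32}<6$, we may choose $p$ and then $N$ so that the claimed bound holds on average over the admissible realizations of the bits. It then holds for one of them. ∎

### A.3 Proofs for Section 3.3

**Proof of Theorem 3.** Write $\xi=1+T^2/R$. By the margin condition, $\phi$ and $\tilde\phi$ take the same values on $I$ whether distances are computed in $I$ or in $\mathbb Z^d$.

For an image $X$, let $k=\lceil\eta(X)\rceil$. Since $\hat F=\{s\in I:\hat\phi_s\le0\}$, we have $\mathsf E_k\tilde F\subseteq\hat F\subseteq\mathsf D_k\tilde F$. Hence

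$$\mathsf E_k\Psi_-F\subseteq\hat F\subseteq\mathsf D_k\Psi_+F. \tag{A.6}$$

*Step 1: the estimated profile.* Write $\eta_v=\eta(X_v)$. On $\mathbb S_T$ we claim that

$$h_--\eta_v-C\xi\le g_v\le h_++\eta_v+C\xi .$$

If $\eta_v>2T$, this holds because $g_v$ and $h_\pm$ take values in $[-T,T]$. Otherwise both rules in (A.6) have range $3T$, and Lemma 2(b) gives the claim before clipping. Clipping preserves it, because the lower bound is at most $T$ and the upper bound is at least $-T$.

By Lemma 3(a), with probability at least $1-\alpha$,

$$\operatorname{TM}_{\gamma_\kappa}(\eta_1,\dots,\eta_V)\le\varepsilon .$$

We work on this event from now on. It controls all directions at once, because the trimmed mean is monotone, odd and commutes with adding constants. With $j=\min\{2T,\lceil\varepsilon+C\xi\rceil\}$, we obtain

$$h_--j\le\hat h\le h_++j\quad\text{on }\mathbb S_T. \tag{A.7}$$

*Step 2: the profile of $\Gamma$.* Each $A_m$ is nonempty because $\hat h\ge-T$. So $\Gamma$ is a rule of range $3T$. Applying it to half-spaces shows that its profile is $-g$, where $g=\min_{m\in\mathbb S_T}\sigma_{A_m}$. We claim that

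$$h_--j\le g\le h_++j+4\quad\text{on all of }\mathbb S. \tag{A.8}$$

For the upper bound, given $n\in\mathbb S$, choose $m\in\mathbb S_T$ with $\|m-n\|_\infty\le1/T$. Since $\sigma_{A_m}$ is $3T$-Lipschitz and $h_+$ is $T$-Lipschitz,

$$g(n)\le\sigma_{A_m}(m)+3\le\hat h(m)+3\le h_+(n)+j+4 .$$

For the lower bound, apply Lemma 1(a) to the rule $\mathsf E_j\Psi_-$. It gives $h_--j=\min_{A\in\mathcal A}\sigma_A$ for a family $\mathcal A$ of subsets of $D_{3T}$. Fix $m\in\mathbb S_T$. By (A.7), some $A\in\mathcal A$ has $\sigma_A(m)\le\hat h(m)$, which means $A\subseteq A_m$. Hence $\sigma_{A_m}\ge\sigma_A\ge h_--j$ in every direction. Minimizing over $m$ proves (A.8).

*Step 3: the effect of clipping.* Lemma 2(c) applied to $\Psi_\pm$ gives $\|\tilde\phi-\phi\|\le T+C\xi$. So $\|\hat\phi-\phi\|\le\eta+T+C\xi$, and

$$\|\phi'-\phi\|\le\eta+2T+C\xi. \tag{A.9}$$

Moreover, $\min\{\phi_{\Gamma\hat F},\hat\phi+T\}\le\phi'\le\max\{\phi_{\Gamma\hat F},\hat\phi-T\}$. Therefore

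$$\|\phi'-\phi\|\le\max\big\{\|\phi_{\Gamma\hat F}-\phi\|,\ \eta+C\xi\big\}. \tag{A.10}$$

*Step 4: cancellation.* Suppose $\eta\le\sqrt{TR}$. By (A.6),

$$\Gamma\mathsf E_k\Psi_-F\subseteq\Gamma\hat F\subseteq\Gamma\mathsf D_k\Psi_+F .$$

Both composite rules have range $L=4T+k\le5T+\eta$. For $C_1$ large enough this gives $R\ge C_0L$. It also gives $\xi_L\le C\xi+C\eta\sqrt{T/R}$.

By Lemma 1(b) and (A.8), the two profiles satisfy

$$h_--k-g\ge-(\omega+k+j+4),\qquad h_++k-g\le\omega+k+j .$$

Apply the first half of Lemma 2(c) to the smaller mask and the second half to the larger one. Since $\phi_G$ decreases as $G$ grows,

$$\|\phi_{\Gamma\hat F}-\phi\|\le\omega+k+j+4+C\xi_L .$$

Together with (A.10), this yields

$$\|\phi'-\phi\|\le\varepsilon+\Big(1+C\sqrt{T/R}\Big)\eta+\omega+C\xi. \tag{A.11}$$

If instead $\eta>\sqrt{TR}$, then $T<\eta\sqrt{T/R}$, and (A.11) follows from (A.9). So (A.11) holds for every image. Taking the expectation over $X$ completes the proof. ∎

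**Proof of Theorem 4.** (a) Let $h$ be the profile of $\Theta_{1/2}$. Since $\theta_1=1$, we have $s\in G^{(T)}$ exactly when there is a path $s=x_T,x_{T-1},\dots,x_0\in G$ with steps in $D_1$ such that $Z^{(t)}_{x_t}=1$ whenever $x_{t-1}\ne x_t$.

We use one standard fact (Durrett, 1984, Section 10). In independent oriented site percolation on $\mathbb Z^2$, the probability of an infinite open path from the origin tends to 1 as the density tends to 1. Fix a density $\theta_2<1$ for which this probability is at least $\frac12$.

*Diagonal direction.* Take $n=(1,1)$, $G=H(n,0)$ and a pixel $s$ with $s\cdot n=T$. Call a pixel $x$ with $1\le x\cdot n\le T$ open if $Z_x^{(x\cdot n)}=1$. These events are independent. With probability at least $\frac12$, an open path with steps $-\mathbf e_1,-\mathbf e_2$ leads from $s$ to $G$. Thus $h(1,1)\ge T$.

*Axis direction.* Take $G=H(\mathbf e_1,0)$ and fix $b>4/(1-\theta_2)$. Write $\theta_2b+4=b^{1-2c}$, so that $c>0$. A path with $i$ nonzero steps has its required coins equal to 1 with probability $\theta_2^{\,i}$. If it ends in $G$, then $b^{-x_0\cdot\mathbf e_1}\ge1$. A union bound with these weights gives

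$$P(s\in G^{(T)})\le b^{-s_1}\big(1+\theta_2b+\theta_2/b+2\theta_2\big)^T\le b^{(1-2c)T-s_1}.$$

The value $h(1,0)$ is an integer and $b>2$, so $h(1,0)\le(1-2c)T+1$.

Both normals occur on $\partial K$, as in the proof of Lemma 2(b). At each of the two boundary points, the inner ball contains a pixel within $\ell_1$ distance 2 of that point. By Lemma 2(a), the values of $\tilde\phi-\phi$ at these two pixels differ by at least $2cT-C(1+T^2/R)$. Every constant $\delta$ misses one of the two values by at least half this amount.

(b) Use (A.5) with $\pi=\frac12$, which gives $\operatorname{Err}(\phi')\ge\Lambda/2-o_P(1)$. It suffices to give one pair of masks with $\Lambda/2>\varepsilon_0-1$ and one with $\Lambda/2>T^2/(32R)-1$. There is nothing to prove for a bound that is negative.

*The term $\varepsilon_0$.* Let $G$ be the set of pixels in a disk of radius $R$, and let $k=\lfloor\varepsilon_0\rfloor$. Take $\theta_2=0$, let the network predict $G$, and let the two true masks be $G\pm k\mathbf e_1$. Since $\phi_G$ is 1-Lipschitz, $\eta\le k\le\varepsilon_0$. A rightmost pixel of $G+k\mathbf e_1$ is at distance at least $2k$ from $G-k\mathbf e_1$. So $\Lambda\ge2k$.

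*The term $T^2/R$.* Let $B(r)$ be the closed disk of radius $r$ about the origin. Put $\nu=(1,1)/\sqrt2$ and $a=T^2/(16R)$, and define

$$K_0=B(2R),\qquad K_1=\big(B(R)\cap\{x:x\cdot\nu\le R-a\}\big)+B(R).$$

Each is the sum of a compact convex set and $B(R)$, so $G_i=K_i\cap\mathbb Z^2$ is $R$-regular. Moreover,

$$K_0\cap\{x\cdot\nu\le2R-2a\}\ \subseteq\ K_1\ \subseteq\ K_0\cap\{x\cdot\nu\le2R-a\}, \tag{A.12}$$

where the first inclusion follows by writing $x=x/2+x/2$.

Take $\theta_1=0$ and $\theta_2=1$, so that the noise is the erosion $\mathsf E_T$. Suppose $s+D_T\subseteq K_0$. The maximum $z$ of $x\cdot\nu$ on $s+D_T$ is attained at both $s+T\mathbf e_1$ and $s+T\mathbf e_2$. These points are $\sqrt2\,T$ apart and lie in $B(2R)$, so $z^2+T^2/2\le4R^2$. Hence

$$z\le2R-\frac{T^2}{8R}=2R-2a .$$

By (A.12), $s+D_T\subseteq K_1$. Thus $\mathsf E_TG_0=\mathsf E_TG_1$, and a network that predicts this common mask has $\eta=0$.

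Finally, a pixel nearest to $(2R-1/\sqrt2)\nu$ lies in $G_0$ and satisfies $x\cdot\nu\ge2R-\sqrt2$. By (A.12), its distance to $G_1$ is at least $a-\sqrt2$. Therefore

$$\frac\Lambda2\ge\frac{T^2}{32R}-\frac1{\sqrt2}>\frac{T^2}{32R}-1. \qquad ∎$$
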